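\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Round-trip losses and the limits of storage competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cruise, Flatley and Zachary showed that $n$ identical unconstrained stores, facing linear prices and committing to their schedules in advance, together earn a fraction $4n/(n+1)^2$ of the cooperative profit, whatever their efficiency. We ask whether profits still vanish when stores observe each other's trades and decide period by period. For identical stores without rate constraints, starting and finishing at a common interior level, we prove a zero--one law.

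If the stores are perfectly efficient then, in each linear market with positive slopes, every equilibrium has total profit $O(1/n)$. If they have any round-trip loss then, for each $\delta>0$, there is such a market in which, for all large $n$, some subgame-perfect equilibrium earns at least a fraction $1-\delta$ of the cooperative profit. The market has a finite horizon and does not depend on $n$. Its stores are individually small. For arbitrarily large stores with losses, we give a five-period example in which a fraction $1/51$ is retained for every $n\ge30$.
\end{abstract}

\section{Introduction}

An energy store which lives by arbitrage narrows the price differences from which it earns its income. When many stores compete, one expects those differences to close until almost no profit remains. This expectation matters to investors, who have capital costs to recover, and to regulators, who rely on competition to control market power.

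Cruise, Flatley and Zachary~\cite{CFZ} make the expectation precise. For linear prices they prove that the Cournot equilibrium is unique. Their Theorem~5 shows that $n$ identical unconstrained stores then earn, in total, $4n/(n+1)^2$ times the profit of a single one. The factor does not involve the efficiency of the stores, and they suggest that Cournot profits are a reasonable upper bound on those available in practice. Later work with random demand agrees. Anunrojwong et al~\cite{ABBX} find that the distortions caused by $n$ batteries decay like $1/n$. Jiang, Nie and Skoulakis~\cite{JNS} show that, for identical batteries with convex constraints and linear prices, equilibrium welfare tends to the optimum.

In all these models a store's policy is independent of the observed trades of its rivals. Balakin and Roger~\cite{BR} allow such dependence, and obtain tacit collusion between two stores in a long-horizon stochastic game. That leaves open the case which seems least favourable to collusion, where the horizon is fixed and finite and the number of stores grows without bound.

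We show that in this case the answer turns on the efficiency. For identical stores starting and finishing at an interior level, the $1/n$ law survives if there are no losses. With any loss at all, there are markets in which it fails by as much as is possible. A loss makes a purchase expensive to reverse, so that inventory becomes a commitment. It also exposes the holder to later falls in price, and this exposure can be used to make threats credible.

Several ingredients come from oligopoly theory. Commitment through early production is studied by Saloner~\cite{Sal}, and for $n$ firms by Mitraille and Moreaux~\cite{MM}; there it makes competition fiercer. Gilbert and Vives~\cite{GV} observed that incumbents can divide an entry-deterring output in many ways, and our last three periods use a version of this. Using late multiplicity of equilibria to enforce earlier behaviour is the method of Benoit and Krishna~\cite{BK}. Fudenberg and Levine~\cite{FL} showed that, in general games, closed-loop and open-loop equilibria can stay apart as players multiply. What is new here is that linear prices and losses suffice for this, even with identical stores, and that nearly the whole monopoly profit of a single price peak can be protected by a chain of threats whose length is independent of $n$.

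Section~\ref{sec:model} describes the game. Section~\ref{sec:lossless} treats perfectly efficient stores, by decomposing the game into one-shot Cournot games. Section~\ref{sec:loss} contains the main construction and the five-period example. Section~\ref{sec:conc} states the resulting zero--one law and its limits.

\section{Model}
\label{sec:model}

We use the model of~\cite{CFZ} with $n$ identical stores. Each has capacity $E$ and efficiency $\epsilon\in(0,1]$, starts and finishes at level $S^*$, and has no separate rate constraint. The \emph{position} of a store is its level minus $S^*$, and its \emph{trade} $x_{it}$ is the change in that position in period $t$. A \emph{market} consists of a finite horizon $T$ and price functions
\[
 p_t(X)=\bar p_t+p'_tX,\qquad \bar p_t>0,\quad p'_t>0,\qquad 1\le t\le T.
\]
With $h(x)=\max(x,\epsilon x)$, the profit of store $i$ is
\[
 -\sum_{t=1}^T h(x_{it})\,p_t\Big(\sum_{j=1}^n h(x_{jt})\Big).
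\]

The \emph{cooperative profit} $\Pi$ is the largest total profit available to any number of stores without capacity constraints. One store attains it, since merging stores can only reduce losses. By \cite[Theorem~5]{CFZ}, unconstrained stores which choose whole schedules at the outset earn $4n\Pi/(n+1)^2$ in total. We call this the \emph{open-loop} equilibrium. Its trades are $O(1/n)$, so if $0<S^*<E$ the capacity constraints are slack there for large $n$.

In our game the stores choose their trades simultaneously in each period, having seen all earlier trades. They may randomise, and in each period they see an independent uniform public signal. A Nash equilibrium is \emph{subgame-perfect} if it remains an equilibrium after every history. We use the following result of Harris, Reny and Robson~\cite{HRR}; see also \cite[Proposition~3]{HS}.

\begin{proposition}
\label{prop:hrr}
A game with finitely many players and stages, observed past actions, compact metric action sets, continuous payoffs and such public signals has a subgame-perfect equilibrium.
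\end{proposition}

This applies here on regarding the levels in $[0,E]$ as the actions. In our constructions, call a history \emph{simple} if at most one store has deviated from its prescribed trade in each period. We prescribe pure trades after simple histories, and use Proposition~\ref{prop:hrr} after all others. A store acting alone cannot turn a simple history into one which is not simple. By backward induction it is therefore enough to check one-period deviations after simple histories.

\section{Perfectly efficient stores in a market}
\label{sec:lossless}

Without losses, observation does not protect profits. This is so even if threats need not be credible.

\begin{theorem}
\label{thm:lossless}
Let $\epsilon=1$ and fix a market.
\begin{enumerate}
\item[(a)] Without capacity constraints there is exactly one pure subgame-perfect equilibrium, and its total profit is $4n\Pi/(n+1)^2$.
\item[(b)] If $0<S^*<E$ then, for all sufficiently large $n$, every Nash equilibrium has expected total profit at most $25T\Pi/n$.
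\end{enumerate}
\end{theorem}

\begin{proof}
For $t<T$ let $e_t$ be a schedule which does nothing before $t$, buys at $t$, and sells the purchase over the times $\tau>t$ in proportion to $1/p'_\tau$. Normalise it for the inner product $\langle x,y\rangle=\sum_\tau p'_\tau x_\tau y_\tau$. If $t<t'$ then $p'_\tau e_t(\tau)$ is constant on the support of $e_{t'}$, whose entries sum to zero. Hence the $e_t$ form an orthonormal basis of the schedules with sum zero.

Write the schedule of store $i$ as $\sum_tq_{it}e_t$. The change of coordinates is triangular, so choosing and observing $x_{it}$ is equivalent to choosing and observing $q_{it}$. The profit of store $i$ becomes
\[
 \sum_{t<T}q_{it}z_t,\qquad z_t=\alpha_t-\sum_jq_{jt},\qquad
 \alpha_t=-\sum_\tau\bar p_\tau e_t(\tau),
\]
and $\Pi=\sum_t\alpha_t^2/4$. Without constraints this is a sequence of unrelated Cournot games, each with the unique equilibrium $q_{it}=\alpha_t/(n+1)$. Backward induction gives (a).

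For (b), note that a store may always take all its remaining coefficients to be zero, since its position then moves monotonically to zero. Also there is $\gamma>0$, independent of $n$, such that every schedule with all $|q_{it}|\le\gamma$ is feasible.

Fix an equilibrium and let $\F_t$ be the public information just before trading in period $t$. Put
\[
 r_{it}=\Ex\Big[\sum_{\tau\ge t}q_{i\tau}z_\tau\Bigm|\F_t\Big],\qquad
 m_{it}=\Ex[z_t+q_{it}\mid\F_t],\qquad \bar z_t=\Ex[z_t\mid\F_t],
\]
with $r_{iT}=0$. A store can switch, on any event in $\F_t$, to a feasible coefficient $q$ followed by zeros. So $r_{it}\ge q(m_{it}-q)$ almost surely, and in particular $r_{it}\ge0$. Let $R_t=\sum_i\Ex r_{it}\le\Pi$ and $R=\sum_tR_t\le T\Pi$. Choose a store $i$ with $\sum_t\Ex r_{it}\le R/n$.

Let $G_t\in\F_t$ be the event that $r_{i\tau}<\gamma^2$ for $\tau\le t$ and $|q_{i\tau}|\le\gamma$ for $\tau<t$. On $G_t$ the choices $q=\pm\gamma$ give $|m_{it}|<2\gamma$, and then $q=m_{it}/2$ gives $m_{it}^2\le4r_{it}$. The stores randomise independently given $\F_t$, so on $G_t$
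\begin{align*}
 \Ex[q_{it}^2\mid\F_t]+\bar z_t^2
 &\le \Ex[q_{it}^2+(m_{it}-q_{it})^2\mid\F_t]
 =m_{it}^2-2\,\Ex[q_{it}z_t\mid\F_t]\\
 &\le 2r_{it}+2\,\Ex[r_{i,t+1}\mid\F_t].
\end{align*}
Thus $\sum_t\Ex[1_{G_t}(q_{it}^2+\bar z_t^2)]\le4R/n$. By Markov's inequality, applied to the first condition to fail, each $G_t$ has probability at least $1-5R/(n\gamma^2)$.

Given $\F_t$, the total payoff $z_t(\alpha_t-z_t)$ of stage $t$ has mean at most $\min(|\alpha_t\bar z_t|,\alpha_t^2/4)$. Using the first bound on $G_t$ with the Cauchy--Schwarz inequality, and the second off $G_t$, we obtain for every $t$
\[
 R_t\le4\sqrt{\Pi R/n}+5\Pi R/(n\gamma^2)\le5\sqrt{\Pi R/n},
\]
provided $n\ge25T\Pi^2/\gamma^4$. Summing over $t$ gives $R\le25T^2\Pi/n$, and hence $R_1\le25T\Pi/n$.
\end{proof}

\section{Stores with losses in a market}
\label{sec:loss}

From now on $\epsilon<1$.

\subsection{Net prices}
\label{sec:net}

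Our markets are built from two kinds of period, which share a large base price~$\lambda$:
\begin{align*}
 \text{a \emph{buying period} }B(a,b):&\quad p_t(X)=\lambda+a+bX,\\
 \text{a \emph{selling period} }M(a,b):&\quad p_t(X)=(\lambda+a)/\epsilon+bX/\epsilon^2.
\end{align*}
Put $y_{it}=h(x_{it})$ in a buying period and $y_{it}=h(x_{it})/\epsilon$ in a selling period. Define the \emph{net price} $\pi_t=a+b\sum_jy_{jt}$. Since $\sum_tx_{it}=0$, the profit of store $i$ equals
\begin{equation}
\label{eq:net}
 -\sum_ty_{it}\pi_t-\lambda\sum_t(y_{it}-x_{it}).
\end{equation}
All prices and payoffs below are in these terms.

Call a sale in a buying period, or a purchase in a selling period, \emph{contrary}. For other trades $y_{it}=x_{it}$. A contrary trade $x$ incurs in \eqref{eq:net} a penalty of at least $\lambda(1-\epsilon)|x|$. All the bounds and Lipschitz constants against which we set this penalty are independent of $n$ and $\lambda$. We choose $\lambda$ last, so large that the penalty outweighs them.

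A period contributes at most $a^2/(4b)$ to the sum of \eqref{eq:net} over all stores. If it is a buying period with $a\ge0$, or a selling period with $a\le0$, it contributes at most zero once $\lambda(1-\epsilon)\ge|a|$. We use this to bound $\Pi$.

\begin{remark}
Our results hold for every sufficiently large $\lambda$. For any given $n$ one may therefore also meet the standing assumptions of~\cite{CFZ}, that prices are positive and costs increasing over the whole feasible range.
\end{remark}

\subsection{The last three periods}
\label{sec:end}

Both of our markets end with the periods
\begin{equation}
\label{eq:end}
 M(c-\kappa,\beta),\qquad B(c,b),\qquad M(c+A,1),
\end{equation}
where $A,b,\kappa>0$ and $0<\beta\le1$. Denote their net prices by $\sigma$, $\psi$ and $z$, and put
\[
 w=\frac1{1+b},\qquad \bar\kappa=\frac{\kappa}{1-4w/5}.
\]
We suppose that at most $K$ stores enter these periods with nonzero positions, where $K$ is independent of $n$. We also suppose that $n\ge K+5$ and $A/(n-K)\le E-S^*$.

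The trades in period $T$ are forced, so we begin with period $T-1$. Let $u$ be the vector of positions before it, with at most $K+1$ nonzero entries. Write $\hat u_j=\max(u_j,-bu_j)$, $U=\sum_ju_j$ and $\hat U=\sum_j\hat u_j$, and let $\zeta$ be the unique solution of
\[
 \zeta+\sum_j\max(\zeta,\hat u_j)=A.
\]
If $\hat U\ge A$ then $\zeta=A-\hat U$. Otherwise $0<\zeta\le A/(n-K)$. We write $u^\pm=\max(\pm u,0)$.

\begin{lemma}
\label{lem:last}
The purchases $x_i=w(\max(\zeta,\hat u_i)-u_i)$ form an equilibrium in period $T-1$. The resulting prices, and the payoffs over the last two periods, are
\[
 \psi=c+(1-w)(A-U-\zeta)\ge c,\qquad z=\psi+\zeta,\qquad v_i(u)=u_iz+\zeta x_i.
\]
The function $v_i$ is Lipschitz in $u_i$. With $\tau=1/(1+\#\{j:\hat u_j<\zeta\})$, and except at finitely many points,
\begin{equation}
\label{eq:der}
 \frac{\partial v_i}{\partial u_i}=
 \begin{cases}
  \psi+(1-w)(\zeta-u_i)=z-(u_i+x_i), & \hat u_i<\zeta,\\
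  \psi+(1-w)(1+b\tau)|u_i|, & \hat u_i>\zeta,\ u_i<0,\\
  z-(1-w+w\tau)u_i, & \hat u_i>\zeta,\ u_i>0.
 \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The purchases sum to $w(A-U-\zeta)$, which gives the prices and payoffs. If $\hat u_i\ge\zeta$ then $x_i=u_i^-$. Otherwise $x_i>u_i^-$ and $u_i+x_i\le\zeta$. So the trades are feasible and none is contrary.

The payoff of store $i$ is concave in its purchase $x\ge u_i^-$. Its derivative at $x_i$ is $\zeta-u_i-x_i/w=\zeta-\max(\zeta,\hat u_i)$, which is nonpositive and vanishes if $x_i>u_i^-$. A choice $x<u_i^-$ involves a contrary trade of size $u_i^--x$, and so is worse than $u_i^-$. Hence $x_i$ is optimal.

In the three cases of \eqref{eq:der}, $\partial\zeta/\partial u_i$ equals $0$, $b\tau$ and $-\tau$ respectively. Differentiating $v_i$ gives \eqref{eq:der}, whose right side is bounded.
\end{proof}

Now let $s$ be the vector of positions before period $T-2$. In that period store $j$ sells $d_j$ and keeps $u_j=s_j-d_j$. Put $D=\sum_jd_j$ and $\rho=z-\sigma$. Call $u$ \emph{admissible} if $\min(s_j,0)\le u_j\le s_j$ for all $j$. Part (b) of the next lemma shows that, when $\zeta=0$, there is some freedom as to who sells at the poor price $\sigma$. All our threats rest on this freedom.

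\begin{lemma}
\label{lem:sale}
Suppose that play continues as in Lemma~\ref{lem:last}.
\begin{enumerate}
\item[(a)] Period $T-2$ has an admissible pure equilibrium. In any such equilibrium with $\zeta>0$, we have $u_j\ge\min(s_j,\bar\kappa)$ for all $j$.
\item[(b)] An admissible $u$ is an equilibrium if each store with $s_j>0$ satisfies $0<u_j\le\bar\kappa$ and the following two conditions: if $d_j>0$ then $\zeta\le0$ and $u_j\ge\rho+\beta d_j$; if $\zeta<0$ then $u_j\le\rho+\beta d_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix admissible choices for the stores other than $i$. A choice $u_i>s_i$ is contrary, and is worse than $s_i$. For $u_i\le s_i$ the payoff $F=\sigma d_i+v_i$ has derivative $F'=\partial v_i/\partial u_i-\sigma+\beta d_i$. In the first two cases of \eqref{eq:der} this is at least $\kappa$. The third case is an interval lying to the right of the other two. On it
\[
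 F'=\rho+\beta d_i-(1-w+w\tau)u_i,
\]
which decreases with $u_i$, because $\rho$ falls and $\tau$ does not fall. Thus $F$ is first increasing and then concave, and it is increasing on $u_i\le0$. The usual fixed point theorem for continuous quasi-concave games, applied to the box of admissible vectors, gives an equilibrium.

If $\zeta>0$ then $\rho>\kappa$, and $\tau\le1/5$ because at least four positions are zero. So $F$ is strictly increasing wherever $\zeta>0$ and $u_i\le\bar\kappa$. This completes (a).

In (b), a store with $s_i\le0$ is already choosing optimally, so let $s_i>0$. If $\zeta\ge0$, then $\zeta$ is positive at every smaller nonnegative value of $u_i$, and $F$ increases up to $u_i$. If $\zeta<0$, then $\tau=1$ and the second condition gives the same conclusion. Finally, if $d_i>0$, the right derivative of $F$ is $\rho+\beta d_i-u_i\le0$.
\end{proof}

We next select one equilibrium for each $s$, in such a way that extra inventory has a controlled value. Write $S=\sum_js_j$, $S^+=\sum_js_j^+$, $N=\sum_js_j^-$ and $\hat S=S^++bN$. Let $\ell_0>0$ solve
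\[
 \ell_0+\sum_j\min(s_j^+,\ell_0)=A+\kappa.
\]
The \emph{default} sales are $d_j=(s_j-\ell)^+/(1+\beta)$, where $\ell$ is the least number $\ell\ge\ell_0$ for which they sum to at most $(\hat S-A)^+$. Thus
\begin{equation}
\label{eq:D}
 D=\min\Big\{(\hat S-A)^+,\ \frac{S^+-A-\kappa+\ell_0}{1+\beta}\Big\}.
\end{equation}
Let $V_i(s)$ be the resulting payoff over the last three periods.

\begin{lemma}
\label{lem:default}
If $E-S^*\le\bar\kappa$, the default sales form an equilibrium. Moreover $V_i$ is Lipschitz in $s_i$, with slope at most $c+(A-S)^++2bN$.
\end{lemma}

\begin{proof}
If $\hat S\le A$ then nobody sells and $\zeta\ge0$, so Lemma~\ref{lem:sale}(b) applies. By \eqref{eq:der} the slope is at most $z+bN$, and $z\le c+A-S$.

Suppose that $\hat S\ge A$. Then $\zeta=A-\hat S+D\le0$, $\psi=c+bN$ and $z=c+A-S^++D$. By \eqref{eq:D},
\[
 \rho=A+\kappa-S^++(1+\beta)D\le\ell_0\le\ell,
\]
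with equality throughout if $\zeta<0$. Since $u_j-\beta d_j=\min(s_j,\ell)$, Lemma~\ref{lem:sale}(b) applies again.

For $s_i\le0$ we have $V_i=s_i(c+bN)$, whose slope is bounded and at most $c+2bN$. For $s_i\ge0$ we have $V_i=\sigma d_i+zu_i$. Increase $s_i$ by $\theta>0$. Then $\ell_0$ does not increase, and the old $\ell$ still satisfies the bound on sales, so $\ell$ does not increase. Hence no $d_j$ decreases, while by \eqref{eq:D} their sum increases by at most $\theta$. It follows that $d_i$ and $u_i$ have nonnegative increments with sum $\theta$, and that each of $\sigma$ and $z$ falls by between $0$ and $\theta$. So $V_i$ is Lipschitz, with slope at most $\max(\sigma,z)\le c+bN$.
\end{proof}

\subsection{Nearly cooperative profits}
\label{sec:main}

In the equilibrium below, a fixed group of stores buys slightly more than the monopoly quantity. If anyone buys extra, the group floods the market by making further purchases at a loss. A member which fails to take part provokes another flood, which devalues the inventory it already holds. Because the group began with more than the monopoly quantity, each flood can be enforced by a smaller one. The last is small enough to be enforced by Lemma~\ref{lem:sale}(b).

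\begin{theorem}
\label{thm:main}
Let $\epsilon<1$, $0\le S^*<E$ and $\delta>0$. There exist a market with $\Pi>0$ and an integer $n_0$ such that, for every $n\ge n_0$, some subgame-perfect equilibrium has a deterministic path and total profit at least $(1-\delta)\Pi$.
\end{theorem}

\begin{proof}
\emph{The market.} Put
\[
 \eta=\min\Big(\frac\delta6,\frac1{10}\Big),\qquad A=\frac1{2\eta}-1,\qquad c=1-A,\qquad b=\frac{A^2}{\eta}.
\]
Then $A\ge4$ and $wA\le\eta/4$. We shall choose, in order, a large integer $k$, a small $\beta\le\eta/2$, and large $n_0$ and $\lambda$. Terms $o(1)$ refer to $k\to\infty$, and are uniform over periods and histories. Let
\[
 \kappa=(1-w/4)A/k,\qquad \xi=wA/(8k).
\]
Changing the unit of energy maps markets to markets, so we may assume that $E-S^*=\bar\kappa$. As $S^*/E$ is fixed, $E=O(1/k)$.

Define target totals by $H_1=\frac12+2\eta$ and
\begin{equation}
\label{eq:H}
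 H_t=(1-\eta)H_{t-1}+\tfrac12-\eta\quad(2\le t<L),\qquad H_L=A+\xi,
\end{equation}
where $L\ge3$ is least such that $A-H_{L-1}\le k^{-2}$. The recursion increases geometrically to $A$, so $L=O(\log k)$. Also $H_2=1+\eta/2-2\eta^2>1$. The increments $\Delta_t=H_t-H_{t-1}$ satisfy $\Delta_t\le\frac12$, $\Delta_L=(1+o(1))\xi$ and
\begin{equation}
\label{eq:step}
 \min(H_{t+1},A)\ge H_t+(1-\eta)\Delta_t\qquad(2\le t<L).
\end{equation}

The market has $T=L+3$ periods. The first is $B(0,\beta)$, periods $2,\dots,L$ are $B(\frac12,\beta)$, and the rest are \eqref{eq:end}. By Section~\ref{sec:net},
\begin{equation}
\label{eq:Pi}
 \Pi\le\frac14+\frac{c^2}{4b}\le\frac{1+\eta}4.
\end{equation}

\emph{The strategies.} Call stores $1,\dots,k$ \emph{holders} and the others \emph{outsiders}. After simple histories, play is as follows.
\begin{itemize}
\item In period 1 each holder buys $H_1/k$ and the outsiders do nothing. A deviation by any store to a trade $x\ge0$ is an \emph{offence}.
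\item In period $t\in\{2,\dots,L\}$ nobody trades, unless there has been an offence in every earlier period. In that case the holders which have not offended, called \emph{enforcers}, buy equal amounts $f_t$ which bring the total position to $H_t$. The other stores do nothing. A deviation by an enforcer to a trade in $[-f_t,f_t)$ is an offence. No other deviation is.
\item In period $L+1$ the default sales are made, unless there was an offence in period $L$. In that case the store which committed it sells $S-A$, and nobody else sells.
\item In period $L+2$ the stores follow Lemma~\ref{lem:last}.
\end{itemize}

\emph{Sizes of trades.} There are always between $k-L$ and $k$ enforcers. The total position before period 2 is within $E$ of $H_1$, so $kf_2=(1+o(1))\Delta_2$. After an offence in period $t-1\ge2$ the total lies in $[H_{t-1}-2f_{t-1},H_{t-1})$. With \eqref{eq:step} this gives
\[
 \frac1k\le\frac{f_t}{\Delta_t}\le\frac{1+3f_{t-1}/\Delta_{t-1}}{k-L}.
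\]
Inductively $f_t/\Delta_t\le2/k$. Let $g_t$ be the position of an enforcer which complies in period $t$, with $g_1=H_1/k$. It follows that
\begin{equation}
\label{eq:size}
 kf_t=(1+o(1))\Delta_t,\qquad kg_t=(1+o(1))H_t.
\end{equation}
In particular $g_t<\bar\kappa$, so the prescribed purchases are feasible. Also $f_t<g_{t-1}$, so offences leave all positions nonnegative.

After any simple history up to period $L$, at most $L$ stores have deviated. We may therefore take $K=k+L$, and we have $S\ge H_1-LE$ and $N\le LE$. Since $LE=o(1)$ and $c+A=1$, Lemma~\ref{lem:default} gives
\begin{equation}
\label{eq:half}
 \text{the slope of $V_i$ in $s_i$ is at most $\tfrac12$.}
\end{equation}

\emph{Period $L+1$.} The default sales are covered by Lemma~\ref{lem:default}. After an offence in period $L$, the offender sells an amount in $[\xi-2f_L,\xi)$ and keeps $g_L-\xi=(1-w/8+o(1))A/k$. Then $\zeta=0$ and $z=c$. The amount kept exceeds $\kappa+2\beta\xi\ge\rho+\beta d_i$, so Lemma~\ref{lem:sale}(b) applies.

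We also need the default outcome when the enforcers comply in period $L$. Then $S=A+\xi$, and at most $k+1$ positions are positive. So $\ell_0\ge A/(k+2)>\kappa+\beta\xi$, and \eqref{eq:D} gives $D=\xi$. Again $\zeta=0$ and $z=c$. By symmetry each enforcer sells at most $\xi/(k-L)$.

\emph{Deviations in periods $2,\dots,L$ which are not offences.} Let $f\ge0$ be the deviator's prescribed trade. Whether or not it deviates, the next trades are the default sales. Buying more than $f$ costs at least $\frac12$ per extra unit, and does not pay by \eqref{eq:half}. Any other such deviation is a contrary trade $x<-f$. It differs from $f$ by at most $2|x|$, so it does not pay because $V_i$ is Lipschitz.

\emph{Offences in periods $2\le t<L$.} Put $Z(H)=c+(1-w)(A-H)$. For nonnegative positions with total $H\le A$, Lemma~\ref{lem:last} gives
\[
 s_iZ(H)\le V_i(s)\le s_iZ(H)+O(1/n).
\]
So an enforcer which complies receives, from period $t$ onwards, at least
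\[
 (g_{t-1}+f_t)Z(H_t)-f_t/2-O(\beta).
\]
If it offends with a trade $x$, the remaining enforcers bring the total to $H_{t+1}$. Let $Z'=Z(H_t+(1-\eta)\Delta_t)<0$. By \eqref{eq:step}, the offender's inventory is then worth at most $(g_{t-1}+x)Z'+O(1/n)$. This holds also for $t+1=L$, when $\sigma<z=c=Z(A)$. A positive $x$ has a positive cost and a negative $x$ is contrary, so the offender receives at most $g_{t-1}Z'+O(1/n)$.

Apart from terms $O(\beta+1/n)$, and by \eqref{eq:size} and \eqref{eq:H}, the advantage of complying is therefore at least
\begin{align*}
 &g_{t-1}(1-w)(1-\eta)\Delta_t-f_t\big(\tfrac12-Z(H_t)\big)\\
 &\qquad=\frac{\Delta_t}k\Big[(1-w)\big(H_t-\tfrac12+\eta\big)-\big(H_t-\tfrac12\big)-w(A-H_t)+o(1)\Big]\\
 &\qquad\ge\frac{\Delta_t}k\big[\eta-wA+o(1)\big].
\end{align*}

\emph{Offences in period $L$.} By the description of period $L+1$, complying yields at least $cg_L-f_L/2-\kappa\xi/(k-L)-O(\beta)$. Offending yields at most $cg_{L-1}-\kappa(\xi-2f_L)$. Apart from $O(\beta)$, the difference is
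\[
 (1+o(1))\kappa\xi-f_L\big(A-\tfrac12\big)=\frac\xi k\Big[\frac12-\frac{wA}4+o(1)\Big].
\]

Fix $k$ so large that all the preceding estimates hold and the last two brackets exceed $\eta/2$. The advantages of complying are then bounded away from zero, and they remain positive for small $\beta$ and all large $n$.

\emph{Period 1.} On the path an outsider earns $w\zeta_*^2$, where $\zeta_*>0$ is the value of $\zeta$ there. A holder earns at least
\begin{equation}
\label{eq:holder}
 \frac{H_1}k\big(Z(H_1)-\beta H_1\big)\ge\frac1k\big(\tfrac12+2\eta\big)\big(\tfrac12-3\eta\big).
\end{equation}
An offence leads to the total $H_2\in(1,A)$, and so to $z\le1-H_2<0$. By Lemma~\ref{lem:last} the offender earns at most $w\zeta^2$, for the resulting $\zeta>0$. A contrary trade earns no more than the default value of a zero position, which is again of the form $w\zeta^2$.

If the deviator is an outsider, then in both comparisons every position is at least its value on the path, so $\zeta\le\zeta_*$. If it is a holder, $w\zeta^2=O(n^{-2})$ is smaller than \eqref{eq:holder} for large $n$. So no deviation pays, and the strategies are subgame-perfect.

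Finally, by \eqref{eq:holder} and \eqref{eq:Pi}, the total profit is positive and at least
\[
 \frac{(1+4\eta)(1-6\eta)}{1+\eta}\,\Pi\ge(1-\delta)\Pi.\qedhere
\]
\end{proof}

\begin{remark}
The profit is not a rent on scarce capacity: if $S^*>0$, no store is ever full or empty on the equilibrium path. It also has a social cost. Measure welfare by the saving $-\sum_t\int_0^{X_t}p_t$ in generation cost, where $X_t=\sum_jh(x_{jt})$. This equals the total profit plus $\frac12\sum_tp'_tX_t^2$, and by scaling its unconstrained maximum is $2\Pi$. As $\delta\to0$ the welfare of our equilibrium tends to $3/8$, while $2\Pi\to1/2$. So about a quarter of the social value of storage is lost, however many stores there are.
\end{remark}

\subsection{Example}
\label{sec:example}

The market of Theorem~\ref{thm:main} has many periods, and each store is small in relation to it. Neither feature is needed for the $1/n$ law to fail. Consider the five periods
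\begin{equation}
\label{eq:five}
 B(0,\beta),\quad B(\tfrac32,\beta),\quad M(-6,\beta),\quad B(0,1),\quad M(200,1).
\end{equation}
A monopolist's position here never exceeds $100$, while the capacity in the next result may be as large as we please.

\begin{theorem}
\label{thm:five}
Let $\epsilon<1$, $S^*\ge0$ and $E-S^*\ge100$. For small $\beta$ and large $\lambda$, both independent of $n$, the market \eqref{eq:five} has for every $n\ge30$ a subgame-perfect equilibrium with total profit at least $\Pi/51$.
\end{theorem}

\begin{proof}
Here $c=0$, $A=200$, $w=\frac12$, $\kappa=6$, $\bar\kappa=10$ and $\Pi\le10^4$. In period 1, each of 22 holders buys 9 units and the outsiders do nothing. We take $K=24$, and period 4 always follows Lemma~\ref{lem:last}. Where we use Lemma~\ref{lem:sale}(a), we take the lexicographically least admissible equilibrium.

\emph{If nobody deviates in period 1,} nobody trades in period 2, and period 3 follows Lemma~\ref{lem:sale}(a). On the path $\hat U\le198$, so $\zeta>0$ and nobody sells in period 3. Then $\zeta=2/(n-21)$ and $z=1+\zeta/2<\frac32$. All profits are nonnegative, and their total is at least $198(1-198\beta)>\Pi/51$.

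Suppose that store $j$ deviates in period 2 to a trade $x$. If the resulting $\zeta$ is nonpositive, then $j$ receives at most zero from period 2 onwards. Otherwise the other stores keep everything in period 3, and $j$ keeps at least $\min(s_j,10)$. If $x<0$, the deviation does not pay because $v_j$ is Lipschitz. If $x>0$, then $\zeta$, $z$ and the purchase of $j$ in period 4 are no larger than on the path. The gain is thus less than the cost $\frac32x$.

\emph{If store $i$ deviates in period 1,} every holder other than $i$ buys one more unit in period 2. The outsiders other than $i$ do nothing, and $i$ plays its least best reply. At least 20 holders then reach period 3 without having deviated, each with position 10; call them loyal.

If $N\le0.9$, each other store keeps $\min(s_j,7)$, and the loyal holders keep equal amounts which make $\hat U=200$. These amounts lie in $[186/22,10]$. We have $\zeta=0$, $z=N$ and $\rho+\beta d_j=6+N+O(\beta)\le7$, so Lemma~\ref{lem:sale}(b) applies. If $N>0.9$ we use Lemma~\ref{lem:sale}(a). Then $\zeta\le0$, since $\zeta>0$ would make the loyal holders keep at least $200$ between them.

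Suppose that the others comply in period 2. A position $s$ before period 3 is then worth $-s^2$ to store $i$ if $s\le0$, and $\sigma(s-7)^+$ if $s\ge0$. This value is Lipschitz and nonpositive. So a best reply exists and is not contrary. It leaves $N\le0.9$, since the marginal cost of buying is $\frac32+O(\beta)$. The overall profit of $i$ is at most zero, so deviating in period 1 does not pay.

It remains to check the other stores in period 2, given this $N$. An outsider receives zero by complying. It would pay at least $\frac32$ for units worth at most $N$, and a contrary trade leaves it a position of nonpositive value. A holder which complies keeps at least $193/22$, and receives at least
\[
 -\tfrac32-60+\tfrac{193}{22}(6+N)-O(\beta)>-9+7N.
\]
If it deviates to a trade $x\ge-2$, it keeps 7 and receives at most $-12+7N$. If $x<-2$, the penalty exceeds any possible gain.
\end{proof}

\section{Conclusions}
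\label{sec:conc}

Fix $0<S^*<E$. For a market with $\Pi>0$, let $\Pi_n$ be the supremum of expected total profit over the subgame-perfect equilibria with $n$ stores. Theorems~\ref{thm:lossless} and~\ref{thm:main} give
\[
 \sup_{\text{markets}}\ \liminf_{n\to\infty}\frac{\Pi_n}{\Pi}=
 \begin{cases}0,&\epsilon=1,\\ 1,&\epsilon<1.\end{cases}
\]
Thus the erosion of profit found in~\cite{CFZ} extends to all linear markets and all subgame-perfect equilibria precisely when the stores are lossless. With losses, no bound better than the cooperative profit holds across all markets, even in the limit of many stores.

Our results for stores with losses concern specially constructed markets in which individual trades are observed. They show that highly profitable equilibria exist, and do not predict that stores will select them. We have not determined whether the fraction $1/51$ can be raised to nearly one when each store could serve the whole market. Nor have we determined whether Theorem~\ref{thm:lossless}(b) holds for stores which start empty.

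\end{document}
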